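# A Trichotomy for the Communication of Hypothesis Testing with Unlimited Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties observe the two coordinates of i.i.d. samples from one of two known distributions on a finite alphabet. They must identify the distribution with error at most $\varepsilon$. Samples are free, and only the worst-case number of communicated bits is counted. We show that every fixed pair of distinct distributions falls into one of three classes, determined by its supports and marginals. In the first class the communication is bounded, and in the third it is $\Theta(\log(1/\varepsilon))$. In the class between them it is $O(\log\log(1/\varepsilon))$ and at least a fixed iterated logarithm of $1/\varepsilon$. For every $m\ge2$, we give a pair on $m$-letter alphabets whose communication is the $m$-fold iterated logarithm of $1/\varepsilon$, up to an additive constant. For two symmetric families, we show that the middle class has order exactly $\log\log(1/\varepsilon)$. We also prove a trichotomy for one-way tests, and give a ternary source for which interaction reduces the communication exponentially.**

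## I. Introduction

Alice observes $X^n$ and Bob observes $Y^n$, where the pairs $(X_i,Y_i)$ are drawn independently from one of two known distributions $P$ and $Q$ on a finite set. They exchange bits, and Bob must name the distribution with error at most $\varepsilon$. If the two supports intersect, a single observer needs $\Theta(\log(1/\varepsilon))$ samples, and forwarding them costs $\Theta(\log(1/\varepsilon))$ bits. Sahasranand and Tyagi [1] showed that, for testing independence of a binary symmetric source, a scheme that uses more samples communicates less. Their saving is a constant factor. How large can the saving be for other hypotheses, and which growth rates can occur at all?

Later work with many samples has studied interaction, high-dimensional correlations and large unknown alphabets [2], [3], [4]. The classical literature, beginning with [5], measures the error exponent per sample. Its zero-rate branch [6], [7] is the closest to our question, but the converse in [7] assumes that the alternative is strictly positive. We allow arbitrary supports and ask for the error as a function of the number of bits.

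The answer is a trichotomy. Call $(x,y)$ *shared* if it has positive probability under both hypotheses.

1. If the marginals differ, or some connected component of the union of the supports has no shared pair, then $O(1)$ bits suffice.
2. If the marginals agree and can be coupled using only shared pairs, then $\Theta(\log(1/\varepsilon))$ bits are necessary and sufficient.
3. In every other case, the minimum communication $C(\varepsilon)$ satisfies
$$\log^{(4m+1)}\frac1\varepsilon-O(1)\;\le\;C(\varepsilon)\;\le\;O\Big(\log\log\frac1\varepsilon\Big),$$
where $m$ is the size of the smaller alphabet and $\log^{(t)}$ is the $t$-fold iterated logarithm.

Thus any saving beyond a constant factor is automatically exponential. No finite source has complexity $\sqrt{\log(1/\varepsilon)}$, and none has complexity $\log^*(1/\varepsilon)$. Between these two gaps lies an infinite hierarchy: every $\log^{(t)}(1/\varepsilon)$ with $t\ge2$ occurs. We do not determine the exact order for every pair in this range, but we do so for two symmetric families.

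As an example, suppose that the parties hold equal uniform signs under $P$ and opposite ones under $Q$. Each party's sign is erased independently with probability $q\in(0,1)$. One-way tests need $\Theta(\log(1/\varepsilon))$ bits for every $q$. Interactive tests need $\Theta(\log(1/\varepsilon))$ bits if $q\ge1/2$, and $\Theta(\log\log(1/\varepsilon))$ bits if $q<1/2$.

Our general scheme searches many samples for a short block that is typical for both parties. The row-and-column search follows an idea used to place BPP in the polynomial hierarchy [8]. The schemes for the hierarchy use the colour reduction of Cole and Vishkin [9]. Exponential savings from interaction are known in zero-error source coding [10].

For the iterated-logarithm converse, we generate both hypotheses from a sliding window over one Markov chain. A test then becomes a colouring of the windows. We apply the round elimination of Linial [11] and Naor [12], which was used for windows over i.i.d. sequences in [13], [14]. For the symmetric families we use the Borsuk–Ulam theorem, as in the proofs of Kneser's conjecture [15]. All the converses also use a change of measure bound for rectangles, which plays the role of the hypercontractive bounds in [1].

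Section II states the results. Section III gives the schemes, Section IV proves the lower bounds, and Section V lists open problems.

*Notation.* Logarithms are to base 2, $\log^{(1)}=\log$, and $\log^{(t+1)}=\log\log^{(t)}$. The marginals of $P$ are $P_X$ and $P_Y$, and its $n$-fold product is $P^n$. Asymptotic statements are for $\varepsilon\to0$. Their constants may depend on $(P,Q)$, but never on $n$.

## II. Minimum communication for hypothesis testing

Let $P\ne Q$ be distributions on a finite set $\mathcal X\times\mathcal Y$. Discard the letters that have probability zero under both, and put $m=\min\{|\mathcal X|,|\mathcal Y|\}$.

In a *test of length $l$*, the parties use shared randomness and send at most $l$ bits in total. The sender of each bit is determined by the earlier bits and the randomness. Bob then decides, using $Y^n$, the transcript and the randomness. The test is *one-way* if only Alice sends.

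**Definition 1.** $C(\varepsilon)$ is the least $l$ such that, for some $n$, a test of length $l$ errs with probability at most $\varepsilon$ under each of $P^n$ and $Q^n$. The same quantity for one-way tests is $C^\to(\varepsilon)$.

Clearly $C\le C^\to$. For $Q=P_XP_Y$, the quantity $C^\to(\varepsilon)$ is $C(\varepsilon,\varepsilon)$ in the notation of [1].

The *support graph* is the bipartite graph on $\mathcal X\sqcup\mathcal Y$ with edge set $\operatorname{supp}P\cup\operatorname{supp}Q$. A pair $(x,y)$ is *shared* if $P(x,y)Q(x,y)>0$. The *marginals agree* if $P_X=Q_X$ and $P_Y=Q_Y$.

**Definition 2.** The pair $(P,Q)$ is

- *separated* if the marginals do not agree, or some component of the support graph contains no shared pair;
- *overlapping* if the marginals agree and some distribution with these marginals is supported on shared pairs;
- *intermediate* otherwise.

The first two classes are disjoint, since a distribution with the common marginals gives positive mass to every component. The class is found by a connectivity test and a linear program. Independence testing is always overlapping, as $P$ itself shows.

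### A. Upper bounds

**Theorem 1.**

(a) For every pair, $C^\to(\varepsilon)=O(\log(1/\varepsilon))$.

(b) For a separated pair, $C^\to(\varepsilon)\le\lceil\log|\mathcal X|\rceil$ for all $\varepsilon>0$.

(c) For an intermediate pair, $C(\varepsilon)=O(\log\log(1/\varepsilon))$. Two messages and $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ samples suffice.

(d) If the marginals agree and some $x\in\mathcal X$ lies in no shared pair, then $C^\to(\varepsilon)\le\log\log(1/\varepsilon)+O(1)$.

### B. Lower bounds

**Theorem 2** (Lower bound 1)**.**

(a) For an overlapping pair, $C(\varepsilon)=\Omega(\log(1/\varepsilon))$.

(b) If the marginals agree and every $x\in\mathcal X$ lies in a shared pair, then $C^\to(\varepsilon)=\Omega(\log(1/\varepsilon))$.

**Theorem 3** (Lower bound 2)**.** If $(P,Q)$ is not separated, then
$$C(\varepsilon)\ge\log^{(4m+1)}(1/\varepsilon)-O(1).$$

Theorems 1–3 together give the main result.

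**Theorem 4** (Trichotomy)**.** For distinct distributions $P$ and $Q$ on a finite set $\mathcal X\times\mathcal Y$, the minimum communication is as follows.

| Class | $C(\varepsilon)$ |
|---|---|
| separated | $O(1)$ |
| intermediate | at least $\log^{(4m+1)}(1/\varepsilon)-O(1)$, at most $O(\log\log(1/\varepsilon))$ |
| overlapping | $\Theta(\log(1/\varepsilon))$ |

The same table holds for $C^\to(\varepsilon)$ after moving to the last row those intermediate pairs in which every $x\in\mathcal X$ lies in a shared pair.

### C. Special cases: cycles and symmetric sources

The intermediate class contains infinitely many orders of growth. The next result also shows that the number of logarithms in Theorem 3 must grow linearly with $m$.

**Theorem 5.** For $m\ge2$, let $\mathcal X=\mathcal Y=\mathbb Z_m$. Let $Q$ be uniform on the $m+1$ pairs
$$(0,0),\ (0,1),\ (1,2),\ \dots,\ (m-1,0).$$
Under $P$, let $X=Y$ with the same marginal as under $Q$. Then both $C(\varepsilon)$ and $C^\to(\varepsilon)$ equal $\log^{(m)}(1/\varepsilon)+O(1)$.

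The cycle in this example is directed. Under either of the following symmetries, the hierarchy collapses.

**Theorem 6.** Let $(P,Q)$ be intermediate, and suppose that one of the following holds.

(a) *Sign testing:* the alphabets carry involutions $x\mapsto-x$ and $y\mapsto-y$, possibly with fixed points, such that $P(-x,-y)=P(x,y)$ and $Q(x,y)=P(x,-y)$.

(b) *Equality against reversible noise:* $\mathcal X=\mathcal Y$, $X=Y$ under $P$, and $Q(x,y)=Q(y,x)$.

Then $C(\varepsilon)\ge(1-o(1))\log\log(1/\varepsilon)$, and hence $C(\varepsilon)=\Theta(\log\log(1/\varepsilon))$.

**Corollary 7.** For the erased signs of Section I, $C^\to(\varepsilon)=\Theta(\log(1/\varepsilon))$ for all $q\in(0,1)$, whereas
$$C(\varepsilon)=\begin{cases}\Theta(\log\log(1/\varepsilon)),&0<q<1/2,\\ \Theta(\log(1/\varepsilon)),&1/2\le q<1.\end{cases}$$

*Proof.* Write $0$ for an erasure. The shared pairs are those with $xy=0$. They cover every letter and connect the support graph. A coupling supported on them exists if and only if $2(1-q)\le1$. Apply Theorems 4 and 6(a). ∎

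## III. The schemes achieving the upper bounds

### A. Proof of Theorem 1

For (a), Alice sends $O(\log(1/\varepsilon))$ samples and Bob applies a likelihood ratio test. The other schemes use the fact that a single unshared sample reveals the hypothesis.

For (b), if the marginals differ, one party can decide alone, and at most one bit is sent. Otherwise, take a component with no shared pair. Under both hypotheses, $X_i$ lies in it exactly when $Y_i$ does. Both parties therefore know the first such index $i$, and Alice sends $X_i$. The probability that there is no such index tends to zero with $n$.

For (d), Alice sends the position of the first occurrence of $x$ among $O(\log(1/\varepsilon))$ samples.

For (c), consider the marginal pairs of all distributions supported on shared pairs. They form a compact set that does not contain $(P_X,P_Y)$. Hence there is $\gamma>0$ with the following property. If the empirical distributions of $x^d$ and $y^d$ are within $\gamma$ of $P_X$ and $P_Y$ in the maximum norm, then some $(x_i,y_i)$ is unshared.

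Call a block of $d$ samples *good* for a party if that party's half meets this condition. Let $N=\lceil\log(2/\varepsilon)\rceil$. By Hoeffding's inequality, we can choose $d=O(\log N)$ so that a block is bad for a given party with probability at most $1/(2N)$. Arrange $N^2$ independent blocks in an $N\times N$ array.

1) Bob sends the index of a row in which all blocks are good for him.
2) Alice finds a block in that row that is good for her. She sends its index and her half of it.
3) Bob finds an unshared pair in that block and declares the hypothesis under which it is possible.

Each row suits Bob with probability at least $1/2$, independently of the others. So step 1 fails with probability at most $2^{-N}$. Step 2 can fail only if some row is entirely bad for Alice, which has probability at most $N(2N)^{-N}\le2^{-N}$. If neither step fails, the decision is correct. The length is $2\lceil\log N\rceil+\lceil d\log|\mathcal X|\rceil=O(\log N)$, and $n=N^2d$. ∎

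### B. The upper bound in Theorem 5

For distinct binary strings $u,v$ of equal length, let $\kappa(u,v)=(i,u_i)$, where $i$ is the first position at which they differ. If $u\ne v$ and $v\ne w$, then $\kappa(u,v)\ne\kappa(v,w)$, since equality would give $u_i=v_i$. This is the step of [9].

On sequences in $\{1,\dots,n\}$ whose consecutive entries are distinct, define $g_1(a_1)=a_1$ and
$$g_{r+1}(a_1,\dots,a_{r+1})=\kappa\big(g_r(a_1,\dots,a_r),\,g_r(a_2,\dots,a_{r+1})\big),$$
with the values of $g_r$ encoded in binary. By induction, these maps are well defined and
$$g_r(a_0,\dots,a_{r-1})\ne g_r(a_1,\dots,a_r)\tag{1}$$
whenever consecutive entries of $a_0,\dots,a_r$ are distinct. The map $g_r$ takes at most $N_r$ values, where $N_1=n$ and $N_{r+1}=2\lceil\log N_r\rceil$.

Put $s=m-1$. Take $n=O(\log(1/\varepsilon))$ so that both parties see every letter, except with probability $\varepsilon$. For $1\le k\le s$, let $a_k$ and $b_k$ be the first positions of the letter $k$ in $X^n$ and $Y^n$. Alice sends $g_s(a_1,\dots,a_s)$. Bob declares $P$ if and only if it equals $g_s(b_1,\dots,b_s)$.

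Under $P$ the two values are equal. Under $Q$ we have $b_1\ne a_1$ and $b_{k+1}=a_k$ for $1\le k<s$, so they differ by (1). The length is
$$\lceil\log N_s\rceil\le\log^{(s)}n+O(1)\le\log^{(m)}(1/\varepsilon)+O(1).\qquad∎$$

## IV. Proofs of the lower bounds

Given a test of length $l$ and error $\varepsilon$, fix the shared randomness so that the two error probabilities sum to at most $2\varepsilon$. The transcript and the decision then partition $\mathcal X^n\times\mathcal Y^n$ into at most $L=2^{l+1}$ rectangles, which we call *cells*. The decision is constant on each cell $A\times B$, so
$$\min\{P^n(A\times B),\,Q^n(A\times B)\}\le2\varepsilon.\tag{2}$$

We use the following tool.

**Lemma 8.** For every distribution $Q$ on a finite set $\mathcal X\times\mathcal Y$, there is $c\ge1$ with the following property. If $R$ has the same marginals as $Q$ and $\operatorname{supp}R\subseteq\operatorname{supp}Q$, then for all $n$, $A\subseteq\mathcal X^n$ and $B\subseteq\mathcal Y^n$,
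$$Q^n(A\times B)\ge\big(R^n(A\times B)/2\big)^c.$$

For $Q$ of full support, this follows from reverse hypercontractivity [16]. For diagonal $R$, it is the polynomial same-set hitting property of Hązła, Holenstein and Mossel [17]. They proved it for symmetric $Q$, obtained a weaker bound in general, and asked about the polynomial one. Having no published proof to cite, we give one in Section IV-D.

### A. Proof of lower bound 1

For (a), let $R$ be the coupling in Definition 2. Some cell has $R^n$-probability at least $1/L$. Apply Lemma 8 to both $P$ and $Q$, and let $c$ be the larger constant. Then (2) gives $2\varepsilon\ge(2L)^{-c}$.

For (b), define
$$M(x,x')=\sum_y\frac{P(x,y)Q(x',y)}{P_Y(y)}.$$
Both marginals of $M$ equal $P_X$, and $M(x,x)>0$ for every $x$. Let $A$ be the set of sequences that produce Alice's most likely message, so that $P_X^n(A)\ge2^{-l}$. For each $y\in\mathcal Y^n$, the decision is constant on $A\times\{y\}$. Therefore
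$$2\varepsilon\ge\sum_{y}\min\{P^n(A\times\{y\}),Q^n(A\times\{y\})\}\ge\sum_y\frac{P^n(A\times\{y\})\,Q^n(A\times\{y\})}{P_Y^n(y)}=M^n(A\times A).$$
Lemma 8, applied to $M$ and the diagonal coupling of $P_X$, bounds the right side below by $2^{-c(l+1)}$. ∎

### B. Proof of lower bound 2 and of Theorem 5

Call a stationary Markov chain $(U_j)_{j\in\mathbb Z}$ on a finite set *lazy* if $\Pr\{U_0=U_1=u\}>0$ for every state $u$. It need not be irreducible. Our basic example is the *clock* on $\mathbb Z_p$, $p\ge2$. It has the uniform stationary law, and at each step it advances by one with probability $\theta\in(0,1)$ and otherwise stays.

For $z\in\mathcal X\times\mathcal Y$, write $x(z)$ and $y(z)$ for its coordinates. A *window process of order $t$* is a process $Z_j=f(U_j,\dots,U_{j+t})\in\mathcal X\times\mathcal Y$, where $(U_j)$ is lazy. It *represents* $(P,Q)$ if
$$Z_0\sim P\qquad\text{and}\qquad\big(x(Z_0),y(Z_1)\big)\sim Q.$$

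**Lemma 9.** If a window process of order $t\ge1$ represents $(P,Q)$, then $C(\varepsilon)\ge\log^{(t+1)}(1/\varepsilon)-O(1)$.

*Proof.* Take $n$ independent copies of the chain, and denote the resulting vectors by $\mathbf U_j$ and $\mathbf Z_j$. For a colouring $\chi_r$ of sequences of $r+1$ states, put
$$e_r=\Pr\{\chi_r(\mathbf U_0,\dots,\mathbf U_r)=\chi_r(\mathbf U_1,\dots,\mathbf U_{r+1})\}.$$

Let $\chi_t(\mathbf U_0,\dots,\mathbf U_t)$ be the cell containing $\mathbf Z_0$. It takes at most $L_t=L$ values. If $\mathbf Z_0$ and $\mathbf Z_1$ lie in one cell, so does $(x(\mathbf Z_0),y(\mathbf Z_1))$. The test then errs either on $\mathbf Z_0\sim P^n$ or on this mixed pair, which has law $Q^n$. Hence $e_t\le\eta_t:=2\varepsilon$.

Suppose that $r\ge1$, that $\chi_r$ has at most $L_r$ colours, and that $e_r\le\eta_r$. Put $\tau=\sqrt{\eta_r/L_r}$. Define $\chi_{r-1}(u_0,\dots,u_{r-1})$ to be the set of colours $k$ for which
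$$\Pr\{\chi_r(u_0,\dots,u_{r-1},\mathbf U_r)=k\mid\mathbf U_{r-1}=u_{r-1}\}\ge\tau.$$
This colouring has at most $L_{r-1}=2^{L_r}$ colours. On the event defining $e_{r-1}$, the colour $k=\chi_r(\mathbf U_0,\dots,\mathbf U_r)$ satisfies one of two conditions.

- $k\notin\chi_{r-1}(\mathbf U_0,\dots,\mathbf U_{r-1})$. This has probability at most $L_r\tau$.
- $k\in\chi_{r-1}(\mathbf U_1,\dots,\mathbf U_r)$. Given such $\mathbf U_0,\dots,\mathbf U_r$, the event defining $e_r$ has probability at least $\tau$, by the Markov property. So this condition has probability at most $\eta_r/\tau$.

Thus $e_{r-1}\le\eta_{r-1}:=2\sqrt{L_r\eta_r}$. Since $L_r\le L_0$, we have $\eta_{r-1}/(4L_0)\le\sqrt{\eta_r/(4L_0)}$, and so
$$e_0\le4L_0\,\varepsilon^{2^{-t}}.$$

On the other hand, some colour class of $\chi_0$ has probability at least $1/L_0$. By laziness, Lemma 8 applies to the law of $(U_0,U_1)$ and the diagonal coupling, and gives $e_0\ge(2L_0)^{-c}$. Combining the two bounds,
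$$\log(1/\varepsilon)\le2^t(c+1)\log(4L_0)=O(L_1).$$
Take $t$ further logarithms and use $\log^{(t)}L_1=\log L_t=l+1$. ∎

Theorem 3 follows from Lemma 9 and the next lemma.

**Lemma 10.** Every pair that is not separated is represented by a window process of order $4m$.

*Proof.* Define a directed graph $G$ on $\mathcal Z=\operatorname{supp}P$ by
$$(x,y)\to(x',y')\quad\text{if and only if}\quad Q(x,y')>0.$$
Its loops are at the shared pairs. A *circulation* is a probability distribution on the edges of $G$ whose two marginals are equal. Consider
$$F\big((x,y),(x',y')\big)=\frac{P(x,y)\,Q(x,y')\,P(x',y')}{P_X(x)P_Y(y')}.$$
Since the marginals of $P$ and $Q$ agree, both marginals of $F$ equal $P$, and $(x,y')$ has law $Q$ under $F$. Also, $F$ is positive on every edge. It suffices to find a window process with $(Z_0,Z_1)\sim F$.

*Paths to loops.* Because $F$ is a positive circulation, every edge lies on a directed cycle. So the weak components of $G$ are strongly connected.

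Vertices with the same $x$ have a common out-neighbour, and vertices with the same $y$ have a common in-neighbour. If $Q(x,y')>0$, every vertex containing $x$ points to every vertex containing $y'$. Hence all vertices from one component of the support graph lie in one component of $G$. By assumption, that component contains a looped vertex $o$.

On a shortest path $z_0\to\dots\to z_k$, the letters $x(z_0),\dots,x(z_{k-1})$ are distinct, since a repetition would give a shortcut. The same is true of $y(z_1),\dots,y(z_k)$. Thus $k\le m$. Padding with the loop, we can fix walks of length exactly $m$ from $o$ to each vertex of its component, and from each such vertex to $o$.

*Following a cycle.* Take a directed cycle, with looped vertex $o$ in its component. Write it as a closed walk $(\gamma_u)_{u\in\mathbb Z_p}$ with $p\ge2$, traversing it twice if it is a loop. Run a clock on $\mathbb Z_p$. The time axis splits into *runs*: maximal intervals $[a,b]$ in which $U_{j+1}=U_j+1$ for all $a\le j<b$. Almost surely all runs are finite.

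If $b-a<2m$, set $Z_j=o$ throughout the run. Otherwise, let $Z_j$

- follow the fixed walk from $o$ to $\gamma_{U_{a+m}}$ on $[a,a+m]$;
- equal $\gamma_{U_j}$ on $[a+m,b-m]$;
- follow the fixed walk from $\gamma_{U_{b-m}}$ to $o$ on $[b-m,b]$.

Every run begins and ends at $o$, so $(Z_j)$ is a stationary walk in $G$. The value $Z_j$ is determined by $U_j$, $\min\{j-a,2m\}$ and $\min\{b-j,2m\}$, and hence by $U_{j-2m},\dots,U_{j+2m}$. After a shift of the index, this is a window process of order $4m$. As $\theta\to1$, the law of $(Z_0,Z_1)$ tends to the uniform law on the edges of the cycle.

*Exact representation.* Let $\mathcal W$ be the set of laws of $(Z_0,Z_1)$ over all window processes of order $4m$ that walk in $G$. It is contained in the polytope of circulations. It is convex, because a mixture of lazy chains on disjoint state spaces is a lazy chain. Every circulation is a mixture of uniform laws on cycles, so $\mathcal W$ is dense in the polytope.

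A convex set in finite dimensions contains the relative interior of its closure. Since $F$ is positive on every edge, it lies in that relative interior. Hence $F\in\mathcal W$. ∎

*Proof of the lower bound in Theorem 5.* Run a clock on $\mathbb Z_m$ with $\theta=m/(m+1)$. Call time $j$ *marked* if $(U_j,U_{j+1})=(0,1)$. Each time is marked with probability $1/(m+1)$, and distinct marks are at least $m$ apart.

Set $W_j=k$ if time $j+m-1-k$ is marked for some $k\in\{1,\dots,m-1\}$, and $W_j=0$ otherwise. Then $W_j$ is a function of $U_j,\dots,U_{j+m-1}$. Each mark makes $W$ pass through $0,1,\dots,m-1,0$, and otherwise $W$ stays at $0$. So $(W_0,W_1)\sim Q$, and $Z_j=(W_j,W_j)$ is a window process of order $m-1$ representing $(P,Q)$. Apply Lemma 9. ∎

### C. Proof of Theorem 6

We keep the graph $G$ on $\mathcal Z$ from the proof of Lemma 10.

*Step 1: a symmetric circulation.* We first find a symmetric circulation $F$ with marginal $P$ such that every component of its support $H$, viewed as an undirected graph, has a loop.

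In case (b), identify $(x,x)$ with $x$ and take $F=Q$. Then $H=G$, and each component has a loop, as shown above.

In case (a), draw $z\sim P$. Keep one of its two coordinates, chosen by a fair coin, and resample the other from its conditional law under $P$. Call the result $z'$, and let $F_0$ be the law of $(z,-z')$. It is symmetric with marginal $P$, because the law of $(z,z')$ is invariant under exchange and under negation. It is supported on edges of $G$, because
$$Q(x(z),-y(z'))=P(x(z),y(z'))>0.$$

The support of $F_0$ joins each $z$ to $-z$, and hence connects any two vertices with a common coordinate. If $Q(x,y')>0$, it joins $(x,-y')$ to $(-x,y')$. It therefore connects all vertices from one component of the support graph.

In each such component choose a shared pair $o$. Then $-o$ is also shared. Move half of the mass of $(o,-o)$ and $(-o,o)$ to $(o,o)$ and $(-o,-o)$. This preserves symmetry and the marginals, and gives $F$.

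*Step 2: step functions.* Call a step function $\phi:[-1,1]\to\mathcal Z$ *$\zeta$-admissible* if $\phi(r)$ and $\phi(r')$ are adjacent in $H$ whenever $|r+r'|<\zeta$.

Given an edge $\{z,z'\}$ of $H$, take an infinite walk $z_0,z_1,\dots$ in $H$ with $z_0=z_1$ looped, which eventually alternates between $z$ and $z'$. Put $\phi(r)=z_i$, where

- for $r\ge0$, $i$ is an even integer nearest to $r/\zeta$;
- for $r<0$, $i$ is a positive odd integer nearest to $|r|/\zeta$.

Let $|r+r'|<\zeta$. If $r$ and $r'$ fall in the same case, both are sent to $z_0$. Otherwise their indices differ by an odd number smaller than 3, hence by 1. So $\phi$ is $\zeta$-admissible. For $T$ uniform on $[-1,1]$, the law of $(\phi(T),\phi(-T))$ tends to the uniform law on $\{(z,z'),(z',z)\}$ as $\zeta\to0$.

Finite mixtures of these laws thus form a dense convex subset of the symmetric distributions on the edges of $H$. As in Lemma 10, this subset contains $F$. We obtain $\zeta\in(0,1]$ and a random $\zeta$-admissible $\phi$, independent of $T$, with $\phi(T)\sim P$. Both depend only on $(P,Q)$.

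*Step 3: the sphere.* Let $g$ be uniform on the unit sphere $S^L\subset\mathbb R^{L+1}$ and independent of $\phi$. Since $L\ge2$, the density of $\langle g,u\rangle$ is at most $\sqrt L$ for each unit vector $u$. So
$$\Psi(s)=2\Pr\{\langle g,u\rangle\le s\}-1$$
is odd and $2\sqrt L$-Lipschitz. Put $Z(u)=\phi(\Psi(\langle g,u\rangle))$. Then $Z(u)\sim P$ for each $u$. Moreover, $Z(u)\to Z(u')$ is an edge of $G$ whenever $\|u+u'\|<\zeta/(2\sqrt L)$.

Fix a net $\mathcal N\subset S^L$ of radius $\rho=\zeta/(5\sqrt L)$ with $|\mathcal N|\le(3/\rho)^{L+1}$. Take $n$ independent copies of $(\phi,g)$, and colour each $u\in\mathcal N$ by the cell containing $\mathbf Z(u)$. The closed $\rho$-neighbourhoods of the colour classes cover the sphere.

The Borsuk–Ulam theorem says that if at most $L+1$ closed sets cover $S^L$, then one of them contains two antipodal points [15]. So, in every realization, two points of $\mathcal N$ with $\|u+u'\|\le2\rho$ have the same colour. By the union bound, there are fixed such points $u,u'$ and a fixed cell $A\times B$ with
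$$\Pr\{\mathbf Z(u)\in A\times B,\ \mathbf Z(u')\in A\times B\}\ge a:=\frac1{L|\mathcal N|^2}.$$

It follows that $P^n(A\times B)\ge a$ and $R^n(A\times B)\ge a$, where $R$ is the law of $(x(Z(u)),y(Z(u')))$. The distribution $R$ has the marginals of $Q$ and is supported in $\operatorname{supp}Q$. The constant in Lemma 8 depends only on $Q$, so (2) gives $2\varepsilon\ge(a/2)^c$. Hence $\log(1/\varepsilon)=O(L\log L)$, and $l\ge(1-o(1))\log\log(1/\varepsilon)$. The matching upper bound is Theorem 1(c). ∎

### D. Proof of Lemma 8

Let $K_\theta$ be the law on $\mathbb Z_p\times\mathbb Z_p$ of one step of the clock. We will show that, for each $p\ge2$ and $\theta_0\in(0,1)$, there is $c\ge1$ such that
$$K_{\theta_0}^n(\Gamma\times\Gamma)\ge(a/2)^c\quad\text{for all }n\text{ and all }\Gamma\subseteq\mathbb Z_p^n\text{ of density }a.\tag{3}$$

*Reduction to (3).* As in [17], we use a convex decomposition. Let $1-\theta_0$ be half the smallest positive value of $Q$. Then $Q=(1-\theta_0)R+\theta_0R'$ for a distribution $R'$ with the same marginals.

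Give the arc $y\to x$ weight $R(x,y)$ and the arc $x\to y$ weight $R'(x,y)$. This flow is balanced, so it is a weighted sum of simple cycles $y_0\to x_0\to y_1\to x_1\to\cdots$. Choose a cycle with probability equal to its weight times its number of $R$-arcs. Repeat it periodically over $\mathbb Z_p$, where $p=2\cdot m!$.

This gives random maps $\alpha:\mathbb Z_p\to\mathcal X$ and $\beta:\mathbb Z_p\to\mathcal Y$. For an independent uniform $U$, they satisfy $(\alpha(U),\beta(U))\sim R$ and $(\alpha(U),\beta(U+1))\sim R'$. Apply independent copies in the $n$ coordinates, and let $\Gamma=\alpha^{-1}(A)\cap\beta^{-1}(B)$. The expected density of $\Gamma$ is $R^n(A\times B)$, and
$$Q^n(A\times B)\ge\mathbb E\,K_{\theta_0}^n(\Gamma\times\Gamma).$$
The lemma follows from (3) and Jensen's inequality. Neither $p$ nor $\theta_0$ depends on $R$.

To prove (3), assume $a>0$. We first prove the bound for some parameter $\theta$ and then transfer it to $\theta_0$.

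*Step 1: one parameter.* We combine a rank argument of the kind used for Sperner capacity [18], [19] with averaging in the style of Varnavides [20]. With $h$ the binary entropy, choose $\eta\in(0,1/2)$ so that
$$\lambda:=2^{h(\eta)}(p-1)/p<1.$$
Call $e\in\{0,1\}^k$ *balanced* if its weight $|e|$ lies in $[\eta k,(1-\eta)k]$.

Suppose that $\Gamma'\subseteq\mathbb Z_p^k$ is nonempty and contains no pair $w,w+e$ with $e$ balanced. The $p\times p$ matrix with entries $1$ at $(u,u)$, $-1$ at $(u,u+1)$ and $0$ elsewhere has rank $p-1$. Let $M$ be the principal submatrix of its $k$th tensor power indexed by $\Gamma'$. It has unit diagonal, entries in $\{0,\pm1\}$, and at most $2^{1+h(\eta)k}$ nonzero entries per row. Therefore
$$(p-1)^k\ge\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac{|\Gamma'|}{2^{1+h(\eta)k}}.$$
So $\Gamma'$ has density at most $2\lambda^k$.

Choose $k=O(\log(2/a))$ with $2\lambda^k<a/2$. Draw $b\in\mathbb Z_p^n$ and $\sigma:\{1,\dots,n\}\to\{1,\dots,k\}$ uniformly and independently, and put $\iota(w)_i=b_i+w_{\sigma(i)}$. The set $\iota^{-1}(\Gamma)$ has expected density $a$. With probability at least $a/2$, its density is at least $a/2$, and then it contains a pair $w,w+e$ with $e$ balanced.

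For fixed $w$ and $e$, the pair $(\iota(w),\iota(w+e))$ has law $K^n_{|e|/k}$. A union bound gives $\theta_1\in[\eta,1-\eta]$ with
$$K_{\theta_1}^n(\Gamma\times\Gamma)\ge(a/2)(2p)^{-k}\ge(a/2)^{c_1},\tag{4}$$
where $c_1$ depends only on $p$.

*Step 2: a differential inequality.* Put $\Phi(\theta)=-\ln K_\theta^n(\Gamma\times\Gamma)\ge0$. We claim that on each compact interval $I\subset(0,1)$,
$$\Phi''\le\omega^2\Phi.\tag{5}$$
Here $\omega>0$, like all implied constants in this step, depends only on $p$ and $I$.

Fix $\theta\in I$ and write $K=K_\theta$. On its support, put $s=(\partial_\theta K)/K$. Let $(U,V)$ have the law $W$ obtained by conditioning $K^n$ on $\Gamma\times\Gamma$. Then $D(W\|K^n)=\Phi$, with divergence in nats. Put $s_i=s(U_i,V_i)$. Since $K_\theta$ is affine in $\theta$, differentiation gives
$$\Phi''=\sum_i\mathbb E s_i^2-\operatorname{Var}\Big(\sum_is_i\Big).\tag{6}$$

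We condition on the past of one sequence and the future of the other, as in interactive source coding [21]. The weight of $(u,v)$ under $W$ is proportional to
$$\Big[\mathbf 1_\Gamma(u)\prod_{j>i}K(u_j,v_j)\Big]\Big[\mathbf 1_\Gamma(v)\prod_{j\le i}K(u_j,v_j)\Big].$$
Hence, for $0\le i\le n$,
$$U_{>i}\text{ and }V_{\le i}\text{ are independent given }(U_{\le i},V_{>i}).\tag{7}$$

Let $\pi_i$ be the conditional law of $(U_i,V_i)$ given $(U_{<i},V_{>i})$, and let $r_i=\pi_i/K$ on the support of $K$. Set $\xi_i=s_i/r_i(U_i,V_i)$ if $\min r_i\ge1/2$, and $\xi_i=0$ otherwise. The rows and columns of $\partial_\theta K$ sum to zero. So (7), used at $i$ and at $i-1$, gives
$$\mathbb E[\xi_i\mid U,V_{>i}]=\mathbb E[\xi_i\mid U_{<i},V]=0.$$

For $j>i$, both $s_j$ and $\xi_j$ are functions of $(U,V_{>i})$. For $j<i$, they are functions of $(U_{<i},V)$. Thus $\xi_i$ has mean zero and is orthogonal to $s_j$ and $\xi_j$ for all $j\ne i$. Expanding $\operatorname{Var}(\sum_i(s_i-\xi_i))\ge0$ and using (6), we get
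$$\Phi''\le\sum_i\mathbb E(s_i-\xi_i)^2\le4\|s\|_\infty^2\sum_i\mathbb E\|r_i-1\|_\infty^2.\tag{8}$$
The second inequality holds pointwise in both cases of the definition of $\xi_i$.

Now put
$$J_i=D(\pi_i\|\pi_{i,U}K_{V|U})+D(\pi_i\|\pi_{i,V}K_{U|V}).$$
By Pinsker's inequality, $r_i(u,v)$ is within $O(\sqrt{J_i})$ of both $p\,\pi_{i,U}(u)$ and $p\,\pi_{i,V}(v)$. So $r_i$ changes by $O(\sqrt{J_i})$ between support pairs with a common coordinate. The $2p$ support pairs are connected under this relation, and $r_i$ has mean one under $K$. Hence $\|r_i-1\|_\infty^2=O(J_i)$.

Finally, by (7) and the chain rule,
$$\sum_i\mathbb EJ_i=D(W\|W_UK^n_{V|U})+D(W\|W_VK^n_{U|V})\le2\Phi.$$
Together with (8), this proves (5).

*Step 3: changing the parameter.* Let $\delta=\frac12\min\{\eta,\theta_0,1-\theta_0\}$ and $I=[\delta,1-\delta]$. For $\theta\in[2\delta,1-2\delta]$ and $r=\pm\delta$,
$$\Phi(\theta+r)=\Phi(\theta)\cosh\omega r+\Phi'(\theta)\frac{\sinh\omega r}{\omega}+\int_0^r\frac{\sinh\omega(r-v)}{\omega}\,(\Phi''-\omega^2\Phi)(\theta+v)\,dv.$$
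The left side is nonnegative, and by (5) the integral is nonpositive for either sign of $r$. Therefore $|\Phi'|\le\omega\coth(\omega\delta)\,\Phi$ on $[2\delta,1-2\delta]$. This interval contains $\theta_0$ and $\theta_1$, so Grönwall's inequality gives
$$\Phi(\theta_0)\le e^{\omega\coth(\omega\delta)}\,\Phi(\theta_1).$$
With (4), this proves (3). ∎

## V. Concluding remarks

The main question left open concerns the intermediate class. Does every intermediate pair have $C(\varepsilon)=\Theta(\log^{(t)}(1/\varepsilon))$ for some integer $t$, and can $t$ be computed from $(P,Q)$? Theorems 5 and 6 answer this only for particular families. They also leave a gap between $m$ and $4m+1$ for the number of logarithms needed in Theorem 3.

The intermediate class depends on two features of the model. It requires zeros in the distributions, since positive distributions with equal marginals are overlapping. It also requires a worst-case bound on length, as in [1]. For an intermediate pair, each hypothesis produces an unshared sample with positive probability, so a sequential test has bounded expected length.

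Finally, our general $\log\log(1/\varepsilon)$ scheme needs a reply from one party to the other. The corresponding classification for a separate decision center, a topology raised in [1], remains open, as does the classification for three or more parties.
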